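# Global Convergence with Linearly Many Parameters via Entropy Production

Claude

*Autonomous unpublished manuscript*

## Abstract

A network needs on the order of $n$ parameters to fit $n$ arbitrary labels, yet guarantees for training it from a standard initialization ask for many more. Tsipory et al. recently used the second law of thermodynamics to prove convergence of regularized continuous-time Langevin dynamics (CLD). They require width $\tilde\Omega(n^2)$ and leave the mean-field parameterization open. We show that the same dynamics train a two-layer network with only $O(n)$ parameters to any fixed accuracy in polynomial time. The result holds for arbitrary bounded labels on $n$ Gaussian inputs in dimension $d$, with $d\ln n\le n\lesssim d^2$. Both layers are trained, and every output scale from standard to mean-field is covered. We also show that, for small or mean-field networks, the inverse temperature we require has the optimal order. The proof needs neither a kernel eigenvalue bound nor mixing. It combines the second law with the decay of entropy production, and applies a Cramér–Rao inequality to a single neuron.

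## 1 Introduction

How large must a network be before gradient-based training provably fits the data? A two-layer network of width $m$ on $\mathbb R^d$ has $m(d+1)$ parameters, so a dimension count shows that $md\gtrsim n$ is necessary for interpolating $n$ arbitrary labels. Kernel analyses of training require $md\gtrsim n^2$ with a frozen readout [3], or $md\gtrsim n^{5/3}$ with both layers trained [4]. Counts of order $n\,\mathrm{polylog}\,n$ have been reached by choosing the initialization or output scale so that the network follows its linearization [5, 6, 7]. The mean-field parameterization has no such linearization. Its quantitative guarantees typically require $n\le d$ [12, 13], assume a simple teacher, or degrade exponentially as the noise decreases [10, 11].

Tsipory, Gaash, Harel, Srebro and Soudry [1] proposed a different method. By the second law, events that are sufficiently rare at initialization stay rare along Langevin dynamics. They apply this to the event that the neural tangent kernel (NTK) is ill-conditioned. For shallow networks this gives convergence at width $\tilde\Omega(n^2)$, and they describe the remaining gap as intrinsic to the approach. They also suggest that the approach may be ill-suited to a mean-field theorem with arbitrary labels [1, App. A.2.4].

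We show that both obstacles can be overcome by keeping the term that the second-law inequality discards, namely the entropy production. Its time integral is bounded, so the dynamics soon reach a *local* equilibrium, even if mixing takes exponentially long. We then prove that every local equilibrium allowed by the second law has small loss.

**Main contributions.**

- We prove that unmodified CLD reaches expected loss $O(\varepsilon)$ in polynomial time, and stays there, once $md\ge n/\varepsilon^3$ (Theorem 4.1). The parameter count has no logarithmic factor.
- The theorem covers the mean-field parameterization at finite width, with arbitrary labels and up to order $d^2$ samples. In mean-field time units, the loss first becomes small within time $O(n/\varepsilon^2)$.
- We give lower bounds matching both of our requirements on the inverse temperature (Proposition 4.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\odot$ for the entrywise product. Scalar functions act entrywise on vectors. The relation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the activation function unless stated otherwise.

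## 2 Key technical result: local equilibrium from the second law

Let $\mathcal L\ge0$ be a $C^2$ loss and let $\beta\ge1$. Regularized CLD is the process
$$
d\theta_t=-\nabla\mathcal L(\theta_t)\,dt-\beta^{-1}\Lambda\theta_t\,dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad \theta_0\sim\mathcal N(0,\Lambda^{-1}),\tag{1}
$$
where $\Lambda\succ0$. From now on we use the whitened coordinates $\Lambda^{1/2}\theta$, and keep calling them $\theta$. The initial law is then $\nu=\mathcal N(0,I)$, and the stationary law is $\pi\propto e^{-\beta\mathcal L}\nu$.

Let $p_t$ be the law at time $t$ and let $a=\lambda_{\min}(\Lambda)$. For a law $p$ with $u=dp/d\pi$, define
$$
\mathcal I(p)=\mathbb E_p\|\nabla\ln u\|^2 .
$$
This Fisher information measures the rate of entropy production. When it is small, $p$ approximately satisfies the integration by parts identities of $\pi$.

**Lemma 2.1.** *Suppose $\mathbb E_\nu e^{\mathcal L/L_0}\le2$ for some $L_0\ge1$. Then for all $t>0$,*
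$$
\mathrm{KL}(p_t\|\nu)+\beta\,\mathbb E_{p_t}\mathcal L\le\beta\,\mathbb E_\nu\mathcal L,\tag{2}
$$
*and, with constants depending only on $L_0$,*
$$
\int_0^\infty\mathcal I(p_s)\,ds\lesssim\frac{\beta^2}{a},\qquad \mathcal I(p_t)\lesssim\frac{\beta^3}{at}.\tag{3}
$$

Inequality (2) is the second law in the form of Harel et al. [2, Corollary 2.5]. The integrated bound in (3) is the principle behind [14, 15]. Appendix A proves it, together with the bound at each fixed time.

## 3 Model: two-layer neural network

We use the shallow architecture of [1], $f(x)=s_2\,v^\top\phi(s_1Wx)$. The matrix $\Lambda$ equals $a_1=s_1^2d$ on the entries of $W$ and $a_2$ on those of $v$. The output scale is $\kappa=s_2\sqrt{m/a_2}$, and we allow any $\kappa\in(0,1]$. In whitened coordinates,
$$
f(x)=\gamma\sum_{j=1}^m v_j\,\phi\!\left(\frac{w_j^\top x}{\sqrt d}\right),\qquad \gamma=\frac{\kappa}{\sqrt m}.
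$$
Let $X\in\mathbb R^{n\times d}$ hold the inputs and let $f\in\mathbb R^n$ hold the outputs. The residual is $r=f-y$ and the loss is $\mathcal L=\|r\|^2/(2n)$.

**Assumption 3.1 (Activation).** The function $\phi$ is non-constant and $C^3$, and $\phi,\phi',\phi'',\phi'''$ are bounded.

Examples are $\tanh$, $\mathrm{erf}$, the logistic sigmoid and $\sin$.

**Assumption 3.2 (Data).** The entries of $X$ are i.i.d. standard Gaussian. The labels $y=y(X)\in[-1,1]^n$ are an arbitrary measurable function of $X$.

Thus an adversary may choose the labels after seeing all the inputs. Under $\nu$, given $W$, each $f_i$ is a centered Gaussian with variance at most $\|\phi\|_\infty^2$. Since $\mathcal L\le1+\frac1n\sum_if_i^2$, Jensen's inequality shows that Lemma 2.1 applies for every $(X,y)$, with $L_0$ depending only on $\phi$.

## 4 Global convergence with linearly many parameters

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $n\ge3$ and $\varepsilon\in(0,\frac12]$. Suppose that*
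$$
d\ln n\le n\le\frac{\varepsilon^2d^2}{\ln(1/\varepsilon)}\tag{4}
$$
*and*
$$
\max\left\{\frac{n}{\varepsilon^2},\ \frac{\sqrt{nm}}{\kappa\varepsilon}\right\}\le\beta\le\varepsilon md.\tag{5}
$$
*Set*
$$
t_\star=\frac{\beta^2}{\min(a_1,a_2)\,\min(m,\varepsilon\beta)}.
$$
*Then the dynamics (1) satisfy*
$$
\mathbb E\,\mathcal L(\theta_t)\le C\varepsilon
$$
*for all $t\ge\beta t_\star$. The same bound holds for all $t\ge0$ outside a set of Lebesgue measure at most $t_\star$. The expectation is over the inputs, the initialization and the noise, and $C$ depends only on $\phi$.*

Table 1 shows when the interval (5) is nonempty, given (4).

**Table 1.** Size requirements for two-layer networks.

| Parameterization | $(s_1,s_2)$ | $(a_1,a_2)$ | $\kappa$ | Tsipory et al. [1] | Theorem 4.1 |
|---|---|---|---|---|---|
| Standard | $(1,1)$ | $(d,m)$ | $1$ | $m=\tilde\Omega(n^2)$ | $md\ge n/\varepsilon^3$ |
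| NTK | $(d^{-1/2},m^{-1/2})$ | $(1,1)$ | $1$ | $m=\tilde\Omega(n^3)$ | $md\ge n/\varepsilon^3$ |
| Mean-field | $(d^{-1/2},m^{-1})$ | $(1,1)$ | $m^{-1/2}$ | not covered | $md\ge n/\varepsilon^3$, $n\le\varepsilon^4d^2$ |

### 4.1 Proof outline

The dynamics enter only through Lemma 2.1. The rest of the proof is the following static statement.

**Proposition 4.2 (Local equilibria have small loss).** *Assume the hypotheses of Theorem 4.1. For each $X$, let $p$ be a law on the parameters that is invariant under permutations of the neurons, with each moment bounded uniformly in $X$. Suppose that*
$$
\mathrm{KL}(p\|\nu)\lesssim\beta,\qquad \mathbb E_p\mathcal L\lesssim1,\qquad \mathbb E_X\,\mathcal I(p)\lesssim\min(m,\varepsilon\beta).
$$
*Then $\mathbb E\mathcal L\lesssim\varepsilon$.*

*Proof of Theorem 4.1.* The law $p_t$ inherits permutation invariance from (1). Its moments are bounded by the change-of-measure inequality [1, Corollary 3.1]. Inequality (2) gives the first two conditions. By (3) and Markov's inequality, the third holds at the stated times. ∎

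Proposition 4.2 is proved in three steps.

*Step 1: one neuron carries little information (Appendix B).* The second law allows $O(\beta/m)=O(\varepsilon d)$ nats per neuron. A noisy copy of the residual carries another $O(n\ln(1/\varepsilon))$ nats. We reveal the neurons one at a time, together with mutually orthogonal projections of $X$. For some neuron, the newly revealed variables are within $O(\varepsilon d)$ nats of being Gaussian and independent of the noisy residual.

*Step 2: that neuron has a useful direction (Appendix C).* Let $z\in\mathbb R^n$ be its preactivations. We construct a direction in which the correlation $r^\top\phi(z)$ has slope of order $\|r\|_1/\sqrt n$, but curvature only $O(\sqrt{n/d})$.

*Step 3: equilibrium forbids a large slope (Appendix D).* If the readout weight $v$ of the neuron is large, the slope exerts a force that nothing balances. If $v$ is small, we use the mixed derivative of $\beta\mathcal L$ in $v$ and the chosen direction, which is about $(\beta/n)\gamma\|r\|_1/\sqrt n$. In equilibrium it is at most the geometric mean of the two Fisher informations, which are $O(1+\beta\gamma^2)$ and $O(1)$. Up to lower-order errors, this gives
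$$
\frac{\mathbb E\|r\|_1}{n}\lesssim\sqrt{\frac n\beta}+\frac{\sqrt n}{\beta\gamma}.
$$
These are the two terms on the left of (5).

### 4.2 Analysis of the convergence result

**Temperature.** Both lower limits in (5) reflect real obstructions.

**Proposition 4.3.** *Let the labels be independent uniform signs. For every $X$, every $\beta\geq 1$ and every $t$,*
$$
\mathbb E\,\mathcal L(\theta_t)\ge\frac12-C\min\left\{\frac\beta n,\ \frac{\kappa(m+\beta)}{\sqrt{nm}}\right\}.
$$

The proof is in Appendix E. Suppose that $\kappa^2m\ll n$. This holds for mean-field networks of any width, and for standard networks with $O(n)$ parameters. Then, within the range of Theorem 4.1, the inverse temperature needed to reach a fixed small loss has exact order $n+\sqrt{nm}/\kappa$.

**Mean-field parameterization.** Let $n\le\varepsilon^4d^2$ and $m\ge\sqrt n/\varepsilon$, and choose $\beta=m\sqrt n/\varepsilon$. The mean-field temperature is then $m/\beta=\varepsilon/\sqrt n$. In the mean-field time $t/m$, the exceptional set has length at most $n/\varepsilon^2$. Neither quantity depends on the width, and the time is only quadratic in the inverse temperature.

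**Why the second law alone does not suffice.** Take $m<n$. The readout block of the NTK then has rank below $n$. The hidden block is negligible on the event $\|v\|_\infty\le e^{-\beta/m}$, which has probability $e^{-O(\beta)}$ under $\nu$. A change of measure therefore cannot exclude a nearly singular kernel. Step 3 shows instead that a small readout and a large residual cannot coexist in equilibrium.

## 5 Discussion

**Memorization with few parameters.** For quadratic activations and a suitable frozen readout, Soltanolkotabi et al. [8] show that the landscape is benign when $m\ge2d$ and $n\lesssim d^2$. This gives $O(n)$ parameters when $n\asymp d^2$, but relies on the quadratic structure. Bubeck et al. [9] build small memorizing networks by adding neurons that correlate with the residual. Our direction in Step 2 is related to theirs, though we use it only in the analysis. We know of no earlier $O(n)$-parameter guarantee for unmodified training of both layers with general smooth activations.

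**Convergence of Langevin dynamics.** The usual route is a functional inequality for $\pi$. In the mean-field setting, the general estimates of its constant are exponential in the inverse temperature [10, 11]. Tiwary et al. [22] bound the Poincaré constant of deep network posteriors as the width grows with the dataset fixed. We make no claim that $p_t$ is close to $\pi$. The idea that local stationarity can suffice for optimization is due to Liu et al. [15], and Fisher information guarantees for Langevin algorithms were developed in [14]. Step 1 combines Gaussian conditioning [16, 17] with an entropy pigeonhole argument like the one in correlation rounding [23].

**Limitations and future work.** Our theorem concerns two layers, Gaussian inputs and continuous time. The result of [1] allows any constant depth and general separated inputs, and gives a linear rate, so ours does not subsume it. The factor $\varepsilon^{-3}$ is probably not optimal. We do not prove convergence to zero loss with $O(n)$ parameters, and we do not treat $n\gg d^2$.

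## Appendix A. Decay of entropy production

*Proof of (3).* The process (1) is non-explosive [1, App. F] and reversible. Let $T_t=e^{t\mathcal A}$ be its semigroup. Its Dirichlet form satisfies $\mathcal E(g)\ge(a/\beta)\int\|\nabla g\|^2d\pi$. We use two classical facts about symmetric Markov semigroups, for $\alpha\in(1,2]$.

- **Analyticity** [19, Ch. III]. The semigroup extends to a holomorphic contraction semigroup on $L^\alpha$, in a sector of half-angle $\frac\pi2(1-|2/\alpha-1|)$. By Cauchy's formula, $\|\mathcal AT_t\|_{\alpha\to\alpha}\lesssim1/((\alpha-1)t)$.
- **Stroock–Varopoulos inequality** [20]. If $g\ge0$ lies in the $L^\alpha$ domain of $\mathcal A$, then $g^{\alpha/2}$ lies in the form domain, and
$$
\mathcal E(g^{\alpha/2})\le\frac{\alpha^2}{4(\alpha-1)}\int g^{\alpha-1}(-\mathcal Ag)\,d\pi .
$$

Take $\alpha=1+1/(\beta L_0)$ and $Z=\mathbb E_\nu e^{-\beta\mathcal L}\le1$. The density of $p_t$ with respect to $\pi$ is $u_t=T_tu_0$, where $u_0=Ze^{\beta\mathcal L}$. Hence
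$$
\|u_t\|_\alpha^\alpha\le\|u_0\|_\alpha^\alpha=Z^{\alpha-1}\,\mathbb E_\nu e^{\mathcal L/L_0}\le2 .
$$
Also $u_t\ge Z$, so Jensen's inequality gives $u_t^{\alpha-1}\ge e^{-\mathbb E_\nu\mathcal L/L_0}\ge\frac12$.

Put $H(t)=\int u_t^{\alpha-1}(-\mathcal Au_t)\,d\pi$. The Stroock–Varopoulos inequality yields
$$
\mathcal I(p_t)\le2\int u_t^\alpha\|\nabla\ln u_t\|^2d\pi\le\frac{2\beta}{a(\alpha-1)}H(t)\lesssim\frac{\beta^2}aH(t).
$$
Since $H(t)=-\frac1\alpha\frac d{dt}\|u_t\|_\alpha^\alpha$, we have $\int_0^\infty H\le2$. By Hölder's inequality and analyticity, $H(t)\le\|u_t\|_\alpha^{\alpha-1}\|\mathcal Au_t\|_\alpha\lesssim\beta/t$. ∎

## Appendix B. A neuron that carries little information

### B.1 Setting

Appendices B–D prove Proposition 4.2. Since $\mathbb E\mathcal L\lesssim1$, we may assume $\varepsilon\le1/100$. Condition (4) gives $n\ge d\ge1/\varepsilon$. Define
$$
N=\lceil\varepsilon d\rceil,\qquad k=\min(m,N),\qquad \rho^2=\frac{\mathbb E\|r\|^2}{n},\qquad\bar\rho=\rho+\sqrt\varepsilon .
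$$
Our goal is $\rho^2\lesssim\varepsilon$.

Let $\xi\sim\mathcal N(0,I_n)$ be independent of $(X,\theta)$, and set $\tilde r=r+\varepsilon\xi$. Then $\mathbb E\|\tilde r\|^2\le n\bar\rho^2$.

Let $\mathbb P$ be the law of $(X,w_1,\dots,w_k,\tilde r)$. Under the reference law $\mathbb Q$ these variables are independent, the $w_j$ are standard Gaussian, and $X$ and $\tilde r$ keep their marginals. Expectations without a subscript refer to the true law.

**Claim B.1.** $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim kN$.

*Proof.* Relative entropy with respect to a product measure is superadditive. By permutation invariance, the law of $k$ neurons given $X$ therefore has relative entropy at most $\mathrm{KL}(p\|\nu)/\lfloor m/k\rfloor\lesssim k\beta/m\le kN$.

The remaining term is the mutual information between $\tilde r$ and $(X,w_1,\dots,w_k)$. The capacity of the Gaussian channel bounds it by $\frac n2\ln(1+\rho^2/\varepsilon^2)\lesssim n\ln(1/\varepsilon)$. The last quantity is at most $N^2$ by (4), and at most $mN$ by (5). ∎

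### B.2 Sequential construction

For a standard Gaussian scalar $\zeta$, let
$$
\chi(s)=\mathbb E\,\phi'\!\left(\frac{s+\zeta}{\sqrt2}\right)-\mathbb E\phi'(\zeta),\qquad c_\chi=\mathbb E\chi(\zeta)^2 .
$$
The function $\chi$ is bounded, Lipschitz and analytic, and $\mathbb E\chi(\zeta)=0$. Since $\phi$ is bounded and non-constant, $\phi'$ is non-constant. Its Hermite expansion then gives $c_\chi>0$.

Split the columns as $X=[U\;\,Y]$, where $Y$ has $d_2=\lceil d/2\rceil$ columns, and write $w_j=(w_j',w_j'')$ accordingly. Let $S$ index the $N$ largest values of $|\tilde r_i|$. Let $\mathcal B_1\subset\mathbb R^n$ be the coordinate subspace on $S$, and let $\mathcal V_1=Y^\top\mathcal B_1$.

For $j=1,\dots,k$, write $\Pi$ and $P$ for the orthogonal projections onto $\mathcal B_j^\perp$ and $\mathcal V_j^\perp$, and proceed as follows.

1. Let $\hat w_j'$ be the $j$-th Gram–Schmidt vector of $w_1',\dots,w_j'$, and set $\zeta_0=U\hat w_j'$.
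2. Set $b=\mathrm{sign}(\tilde r)\odot\chi(\zeta_0)$ and $\hat b=\Pi b/\|\Pi b\|$.
3. Let $e$ be the unit vector along $PY^\top\hat b$.
4. Let $e^\perp$ be the unit vector along $(P-ee^\top)w_j''$.
5. Set $\mathcal B_{j+1}=\mathcal B_j+\mathbb R\hat b$ and $\mathcal V_{j+1}=\mathcal V_j+\mathbb Re+\mathbb Re^\perp$.

All these subspaces have dimension at most $3N\le d/4$. The vectors being normalized are nonzero almost surely under $\mathbb Q$, and hence under $\mathbb P$. For $\Pi b$, this uses that $\chi(\zeta)$ has no atoms. Note that **$P$ and $e$ are functions of $(X,\tilde r,w_1,\dots,w_{j-1},w_j')$ only.**

Let $\Pi'=\Pi-\hat b\hat b^\top$. Using fresh standard Gaussian vectors $\eta_0,\eta_1,\eta_2$ at each step, define
$$
g=PY^\top\hat b+(I-P)\eta_0,\qquad \zeta_1=\Pi'Ye+(I-\Pi')\eta_1,\qquad \zeta_2=\Pi'Ye^\perp+(I-\Pi')\eta_2 .
$$
The inclusion $Y^\top\mathcal B_j\subset\mathcal V_j$ is preserved at every step, so $YP=\Pi YP$. Consequently,
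$$
Ye=\|Pg\|\,\hat b+\Pi'\zeta_1,\qquad Ye^\perp=\Pi'\zeta_2.\tag{6}
$$

Let $Z_j=(w_j,\zeta_0,g,\zeta_1,\zeta_2)$ collect the variables of step $j$. Let $\mathcal G_0$ be generated by $\tilde r$, the rows of $Y$ in $S$, and the restriction of $Y$ to $\mathcal V_1$. Set $\mathcal G_j=\sigma(\mathcal G_{j-1},Z_j)$.

**Claim B.2.** *Under $\mathbb Q$, the vector $Z_j$ is standard Gaussian and independent of $\mathcal G_{j-1}$.*

*Proof.* We show by induction that the following holds given $\mathcal G_{j-1}$.

- The matrix $Y(I-P)$ is determined, and $YP$ is distributed as $\Pi GP$ for a standard Gaussian matrix $G$.
- The restriction of $U$ to $\{\hat w_1',\dots,\hat w_{j-1}'\}^\perp$ and the vectors $w_j,\dots,w_k$ are standard Gaussian, independent of each other and of $YP$.

This is true for $j=1$, because $\tilde r$ is independent of $X$ under $\mathbb Q$.

At step $j$, the vectors $w_j$ and $\zeta_0$ are fresh Gaussians, and they determine $\hat b$. Next, $PG^\top\hat b$ has law $\mathcal N(0,P)$ and is independent of $\Pi'GP$. It determines the orthonormal pair $e,e^\perp$. Finally, $\Pi'Ge$ and $\Pi'Ge^\perp$ are independent $\mathcal N(0,\Pi')$ vectors. They are independent of $\Pi'G(P-ee^\top-e^\perp e^{\perp\top})$, which gives the induction hypothesis for $j+1$. The vectors $\eta_i$ complete each covariance to the identity. ∎

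By the chain rule and Claim B.1, there is a deterministic index $j\le k$ with
$$
\mathbb E\,\mathrm{KL}\big(\mathbb P(Z_j\in\cdot\mid\mathcal G_{j-1})\,\big\|\,\mathcal N(0,I)\big)\lesssim N.\tag{7}
$$
We fix this $j$ and write $v=v_j$ and $w=w_j$. Let $\mathcal H=\sigma(\mathcal G_{j-1},w,\zeta_0,g)$. We use two consequences of (7).

**(T) Transfer.** If $F$ is $\mathcal G_j$-measurable and $\mathbb E_{\mathbb Q}[e^{cF^2}\mid\mathcal G_{j-1}]\le e^{CN}$, then $\mathbb EF^2\lesssim N$. This is the Donsker–Varadhan inequality. By Gaussian concentration, it applies to any $O(1)$-Lipschitz function of $Z_j$ whose conditional $\mathbb Q$-mean is $O(\sqrt N)$.

**(C) Coupling.** On an extended probability space there is a standard Gaussian pair $(\bar\zeta_1,\bar\zeta_2)$, independent of $\mathcal H$, with $\mathbb E\|\zeta_i-\bar\zeta_i\|^2\lesssim N$. To obtain it, apply Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [18] to the law of $(\zeta_1,\zeta_2)$ given $\mathcal H$.

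### B.3 Geometry of the selected neuron

Let $R=\|Pw''\|$ and $\sigma=R/\sqrt d$. Define $\psi\in(-\frac\pi2,\frac\pi2)$ and two unit vectors by
$$
\omega=\frac{Pw''}{R}=\sin\psi\;e+\cos\psi\;e^\perp,\qquad \tau=\cos\psi\;e-\sin\psi\;e^\perp .
$$
The preactivation vector is $z=Xw/\sqrt d=o+\sigma Y\omega$. Here $o$, $\sigma$ and $\psi$ are $\mathcal H$-measurable. Put
$$
\mu=\sqrt{\frac{d_2}{nc_\chi}}\;b,\qquad q=\mathbf 1\left\{\tfrac12\le\sigma\le1,\ \ \|\tilde r\|\le2\sqrt n,\ \ \|X\|\le3\sqrt n\right\}.
$$
Note that $\|\mu\|_\infty\lesssim\sqrt{d/n}$, and so $\|\mu\|\lesssim\sqrt d$.

**Lemma B.3.** *There is a standard Gaussian pair $(G_1,G_2)$, independent of $\mathcal H$, such that*
$$
Y\omega=G_1+\Delta_1,\qquad Y\tau=G_2+\mu+\Delta_2,\qquad \mathbb E\,q\big(\|\Delta_1\|^2+\|\Delta_2\|^2\big)\lesssim N .
$$
*Moreover,*
$$
\mathbb E(e^\top w'')^2\lesssim N,\qquad \mathbb E\,q\Big\|z-\frac{\zeta_0+G_1}{\sqrt2}\Big\|^2\lesssim\frac{Nn}d,\qquad \Pr(q=0)\le\frac{\bar\rho^2}4+C\varepsilon .
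$$

*Proof.* Let $w^\circ=\sqrt{d/2}\,(\hat w_j',\omega)$. We claim that each of the following has second moment $O(N)$:
$$
e^\top w'',\qquad \|(I-\Pi')\zeta_i\|\ \ (i=1,2),\qquad \|Pg\|-\sqrt{d_2},
$$
$$
\|(I-\Pi)b\|,\qquad \|b\|-\sqrt{nc_\chi},\qquad R-\sqrt{d/2},\qquad \|w-w^\circ\| .
$$
This follows from (T). Under $\mathbb Q$, the first variable is standard Gaussian, and the squares of the next two are chi-squared with $O(N)$ degrees of freedom. The following four are Lipschitz functions of $Z_j$ with mean $O(\sqrt N)$. For those involving $b$, we use that its coordinates are independent and centered with variance $c_\chi$. Finally, $\|w-w^\circ\|$ is at most $\|(I-P)w''\|+|R-\sqrt{d/2}|$ plus the two analogous terms for $w'$.

Since $d_2\le n$,
$$
\big\|\,\|Pg\|\hat b-\mu\,\big\|\lesssim\big|\|Pg\|-\sqrt{d_2}\big|+\big|\|b\|-\sqrt{nc_\chi}\big|+\|(I-\Pi)b\| .
$$
Together with (6) and (C), this gives $Ye=\mu+\bar\zeta_1$ and $Ye^\perp=\bar\zeta_2$, up to errors with second moment $O(N)$.

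Let $G_1=\sin\psi\,\bar\zeta_1+\cos\psi\,\bar\zeta_2$ and $G_2=\cos\psi\,\bar\zeta_1-\sin\psi\,\bar\zeta_2$. When $q=1$,
$$
1-\cos\psi\le|\sin\psi|\le\frac{2|e^\top w''|}{\sqrt d}.\tag{8}
$$
Hence $\sin\psi\,\mu$ and $(1-\cos\psi)\mu$ can be absorbed into $\Delta_1$ and $\Delta_2$.

The estimate for $z$ follows from
$$
z-\frac{\zeta_0+G_1}{\sqrt2}=\frac{X(w-w^\circ)}{\sqrt d}+\frac{\Delta_1}{\sqrt2}.
$$
The three conditions in $q$ fail with probabilities at most $CN/d$, $\bar\rho^2/4$ and $e^{-n/2}\lesssim\varepsilon$, respectively. ∎

## Appendix C. Slope and curvature

Let $\mathcal D$ denote differentiation in $w''$ along the vector field
$$
A=e-(e^\top\omega)\omega=\cos\psi\;\tau,
$$
with $\tilde r$ held fixed. Its flow changes only $\psi$, at rate $\mathcal D\psi=\cos\psi/R$. Since $\partial_\psi\omega=\tau$ and $\partial_\psi\tau=-\omega$, we obtain
$$
\mathcal D\phi(z)=\frac{\cos\psi}{\sqrt d}\,\phi'(z)\odot Y\tau,\qquad
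\mathcal D^2\phi(z)=\frac{\cos^2\psi}{\sigma d}\,K-\frac{\sin\psi}{R}\,\mathcal D\phi(z),\tag{9}
$$
where
$$
K_i=\sigma\phi''(z_i)(Y\tau)_i^2-\phi'(z_i)(Y\omega)_i .
$$
We move on a sphere because the two terms of $K_i$ then cancel on average, by Gaussian integration by parts.

Let $\lambda=\beta/n\ge\varepsilon^{-2}$, let $h=1+1/(\lambda\varepsilon^2)\in[1,2]$, and let $\bar r=\tilde r-h\varepsilon\xi$. Define
$$
\Gamma=\bar r^\top\mathcal D\phi(z),\qquad \Xi=\bar r^\top\mathcal D^2\phi(z),\qquad \Theta=\phi(z)^\top\mathcal D\phi(z),\qquad \Gamma_0=\sqrt{\frac{c_\chi d_2}{d}}\,\frac{\|\tilde r\|_1}{\sqrt n}.
$$

**Lemma C.1.** *We have*
$$
\mathbb E\,q|\Gamma-\Gamma_0|\lesssim\bar\rho\sqrt{\varepsilon n},\qquad \mathbb E\,q|\Xi|\lesssim\bar\rho\sqrt{n/d},\qquad \mathbb E\,q|\Theta|\lesssim\sqrt n,\qquad q\|\mathcal D\phi(z)\|^2\lesssim n/d .
$$

*Proof.* The last bound follows from $\|X\|\le3\sqrt n$.

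For the others, set $\bar z=o+\sigma G_1$, so that $z=\bar z+\sigma\Delta_1$. Write $F\approx_sF'$ when $\mathbb E\,q|F-F'|\lesssim s$. Since $\tilde r$ is $\mathcal H$-measurable, Cauchy–Schwarz gives two rules.

- **(a)** Suppose that, given $\mathcal H$ and on the event $\sigma\le1$, the variables $F_i$ are independent and centered with bounded variance. Then $\sum_i\tilde r_iF_i\approx_{\bar\rho\sqrt n}0$.
- **(b)** For any random vector $\Delta$,
$$
\mathbb E\,q\sum_i|\tilde r_i|\,(1+G_{1i}^2+G_{2i}^2)\,|\Delta_i|\lesssim\bar\rho\sqrt n\,\big(\mathbb E\,q\|\Delta\|^2\big)^{1/2}.
$$

*Replacing $\bar r$ by $\tilde r$.* The vectors $\omega$ and $\tau$ depend on $\xi$, so we bound the contribution of $\xi$ uniformly over all directions. Since $\xi$ is independent of $(Y,z)$,
$$
\mathbb E\|Y^\top(\xi\odot\phi'(z))\|\lesssim\sqrt{nd}.
$$
Let $Y_i$ be the rows of $Y$. The contraction principle, followed by Bernstein's inequality on a $\frac14$-net of the sphere [21], gives
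$$
\mathbb E\Big\|\sum_i\xi_i\phi''(z_i)Y_iY_i^\top\Big\|\lesssim\mathbb E\Big\|\sum_i\xi_iY_iY_i^\top\Big\|\lesssim\mathbb E\Big[\|\xi\|\sqrt d+\|\xi\|_\infty d+\Big|\sum_i\xi_i\Big|\Big]\lesssim\sqrt{nd}.
$$
The last step uses $d\ln n\le n$. By (9), replacing $\bar r$ by $\tilde r$ changes $q\Gamma$ by $O(\varepsilon\sqrt n)$ and $q\Xi$ by $O(\varepsilon\sqrt{n/d})$ in $L^1$. Both changes are within the claimed bounds.

*Slope.* Decompose
$$
\phi'(z)\odot Y\tau=\phi'(\bar z)\odot G_2+\big(\phi'(z)-\phi'(\bar z)\big)\odot G_2+\phi'(z)\odot\Delta_2+\phi'(z)\odot\mu .
$$
Apply (a) to the first term and (b) to the next two. This gives
$$
\tilde r^\top(\phi'(z)\odot Y\tau)\ \approx_{\bar\rho\sqrt{nN}}\ \sqrt{\frac{d_2}{nc_\chi}}\,\sum_i|\tilde r_i|\,\chi(\zeta_{0i})\,\phi'(z_i).
$$
For the last sum,
$$
\begin{aligned}
\sum_i|\tilde r_i|\chi(\zeta_{0i})\phi'(z_i)
&\approx_{\bar\rho n\sqrt{N/d}}\ \sum_i|\tilde r_i|\,\chi(\zeta_{0i})\,\phi'\!\Big(\frac{\zeta_{0i}+G_{1i}}{\sqrt2}\Big)\\
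&\approx_{\bar\rho\sqrt n}\ \sum_i|\tilde r_i|\,\chi(\zeta_{0i})\big(\chi(\zeta_{0i})+\mathbb E\phi'(\zeta)\big)\\
&\approx_{\bar\rho\sqrt{nN}}\ c_\chi\|\tilde r\|_1 .
\end{aligned}
$$
The first step is Lemma B.3, and the second is (a). For the third, divide the difference by $\|\tilde r\|$. The result is an $O(1)$-Lipschitz function of $\zeta_0$ that is centered under $\mathbb Q$, so (T) and Cauchy–Schwarz apply.

Since $d\le n$ and $N\lesssim\varepsilon d$, it follows that
$$
d^{-1/2}\,\tilde r^\top(\phi'(z)\odot Y\tau)\approx_{\bar\rho\sqrt{\varepsilon n}}\Gamma_0 .
$$
By (8) and $\Gamma_0\lesssim\|\tilde r\|$, the factor $\cos\psi$ adds an error of the same order. This proves the first bound. In particular, $\mathbb E\,q|\Gamma|\lesssim\bar\rho\sqrt n$.

*Curvature.* By the last estimate, the second term of $\mathcal D^2\phi(z)$ in (9) contributes $O(\bar\rho\sqrt{n/d})$. It remains to show that $\mathbb E\,q|\tilde r^\top K|\lesssim\bar\rho\sqrt{nd}$.

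For $i\in S$ we have $K_i=0$, because $\omega$ and $\tau$ are orthogonal to $\mathcal V_1$. For $i\notin S$, let
$$
\bar K_i=\sigma\phi''(\bar z_i)G_{2i}^2-\phi'(\bar z_i)G_{1i}.
$$
Gaussian integration by parts gives $\mathbb E[\bar K_i\mid\mathcal H]=0$, so (a) applies to $\sum_{i\notin S}\tilde r_i\bar K_i$. When $q=1$,
$$
|K_i-\bar K_i|\lesssim(1+G_{1i}^2+G_{2i}^2)\big(|\Delta_{1i}|+|\Delta_{2i}|+|\mu_i|\big)+\mu_i^2+\Delta_{2i}^2 .
$$
By (b), the first term contributes $O(\bar\rho\sqrt{nd})$. The second contributes $\sum_i|\tilde r_i|\mu_i^2\lesssim\|\tilde r\|\,d/\sqrt n\le\|\tilde r\|\sqrt d$. For the third, the definition of $S$ gives $|\tilde r_i|\le2\sqrt{n/N}$ whenever $i\notin S$ and $q=1$. It therefore contributes $O(\sqrt{nN})=O(\bar\rho\sqrt{nd})$.

*The term $\Theta$.* Use the decomposition from the slope estimate, with $\phi\phi'$ in place of $\phi'$ and the all-ones vector in place of $\tilde r$. The four terms contribute $O(\sqrt n)$, $O(\sqrt{nN})$, $O(\sqrt{nN})$ and $O(\sqrt{nd})$. Divide by $\sqrt d$. ∎

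## Appendix D. Proof of Proposition 4.2

### D.1 Integration by parts

Let $u=dp/d\pi$. Given $X$, the pair $(\theta,\tilde r)$ has density proportional to
$$
u(\theta)\exp\Big(-\tfrac12\|\theta\|^2-\Psi\Big),\qquad \Psi=\frac\lambda2\|r\|^2+\frac{\|r-\tilde r\|^2}{2\varepsilon^2}.
$$
With $\tilde r$ fixed, $\nabla_r\Psi=\lambda\bar r$ and $d\bar r=h\,dr$.

The field $A$ is orthogonal to $w''$, preserves $q$, and has norm at most one. Recall that $P$ and $e$ do not depend on $(v,w'')$ once $\tilde r$ is fixed. Hence the divergence of $A$ is $-(D-1)\sin\psi/R$, where $D=\operatorname{rank}P$. Define the scores
$$
S_v=v+\lambda\gamma\,\bar r^\top\phi(z),\qquad S_w=\lambda\gamma v\,\Gamma+\frac{(D-1)\sin\psi}R .
$$
Integration by parts, in $v$ and on the spheres of constant $R$, gives
$$
\mathbb E[\partial_vF]=\mathbb E\big[F(S_v-\partial_v\ln u)\big],\qquad \mathbb E[q\,\mathcal DF]=\mathbb E\big[qF(S_w-\mathcal D\ln u)\big].\tag{10}
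$$
We apply (10) only to functions that, with their derivatives, grow polynomially on the relevant domain. This is justified by the finite moments and finite Fisher information of $p$. By permutation invariance,
$$
\mathbb E(\partial_v\ln u)^2+\mathbb E(\mathcal D\ln u)^2\le\frac{\mathbb E_X\mathcal I(p)}m\lesssim1.\tag{11}
$$

We separate small and large readout weights using
$$
J=\frac{V^2}{V^2+v^2},\qquad V=\frac{\sqrt{d/n}}{\lambda\gamma\bar\rho}.
$$
Note that $J\le1$, $J|v|\le V$, $Jv^2\le V^2$ and $\mathcal DJ=0$.

### D.2 Large readout weights

Take $F=v/(V^2+v^2)$ in the second identity of (10). Then $\mathcal DF=0$, $|F|\le1/V$ and $vF=1-J$. When $q=1$, we also have $(D-1)|\sin\psi|/R\le4|e^\top w''|$. Lemma B.3 and (11) give
$$
\mathbb E[q(1-J)\Gamma]\lesssim\frac{\sqrt N}{\lambda\gamma V}\lesssim\bar\rho\sqrt{\varepsilon n}.\tag{12}
$$

### D.3 Small readout weights

Take $F=S_v$ in the first identity of (10). Young's inequality gives
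$$
\mathbb ES_v^2\le2\,\mathbb E[\partial_vS_v]+\mathbb E(\partial_v\ln u)^2\lesssim1+\beta\gamma^2,
$$
because $\partial_vS_v=1+h\lambda\gamma^2\|\phi(z)\|^2$.

In the same way, $F=JS_w$ in the second identity gives $\mathbb E[qJS_w^2]\le2\,\mathbb E[qJ\,\mathcal DS_w]+C$. Here
$$
\mathcal DS_w=h\lambda\gamma^2v^2\|\mathcal D\phi(z)\|^2+\lambda\gamma v\,\Xi+\frac{(D-1)\cos^2\psi}{R^2}.
$$
By Lemma C.1 and the choice of $V$,
$$
\mathbb E[qJS_w^2]\lesssim\lambda\gamma^2V^2\frac nd+\lambda\gamma V\bar\rho\sqrt{\frac nd}+1=\frac1{\lambda\bar\rho^2}+2\lesssim1 .
$$

Finally, take $F=JS_v$ in the second identity. Since $\mathcal DS_v=\lambda\gamma\Gamma+h\lambda\gamma^2v\Theta$, Cauchy–Schwarz yields
$$
\begin{aligned}
\lambda\gamma\,\mathbb E[qJ\Gamma]&=\mathbb E\big[qJS_v(S_w-\mathcal D\ln u)\big]-h\lambda\gamma^2\,\mathbb E[qJv\Theta]\\
&\lesssim\sqrt{1+\beta\gamma^2}+\lambda\gamma^2V\sqrt n .
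\end{aligned}
$$
We have $\gamma V\le1/(\lambda\bar\rho)\le\varepsilon$. Using (5), we obtain
$$
\mathbb E[qJ\Gamma]\lesssim\sqrt n\left(\frac{\sqrt n}{\beta\gamma}+\sqrt{\frac n\beta}+\varepsilon\right)\lesssim\varepsilon\sqrt n.\tag{13}
$$

### D.4 Conclusion

Adding (12) and (13) and applying Lemma C.1 gives $\mathbb E[q\Gamma_0]\lesssim\bar\rho\sqrt{\varepsilon n}$. Since $\|r\|_1\le\|\tilde r\|_1+\varepsilon\|\xi\|_1$, it follows that $\mathbb E[q\|r\|_1]/n\lesssim\bar\rho\sqrt\varepsilon$.

By Cauchy–Schwarz and Lemma B.3, the event $q=0$ contributes at most $\rho(\bar\rho/2+C\sqrt\varepsilon)$. Therefore
$$
\frac{\mathbb E\|r\|_1}n\le\frac{\rho^2}2+C\rho\sqrt\varepsilon+C\varepsilon.\tag{14}
$$

It remains to pass from the absolute error to the squared error. Let $\mathbf v\in\mathbb R^m$ be the full readout and write $f=\gamma\Phi\mathbf v$. Let $M$ be the orthogonal projection onto the row space of $\Phi$, which does not depend on $\mathbf v$. Integrating by parts under $p$ along the field $M\mathbf v$ gives
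$$
\mathbb E\|M\mathbf v\|^2+\lambda\,\mathbb E[r^\top f]=\mathbb E[\operatorname{rank}M]+\mathbb E\big[(M\mathbf v)^\top\nabla_{\mathbf v}\ln u\big].
$$
Hence $\lambda\,\mathbb E[r^\top f]\le n+\frac14\mathbb E_X\mathcal I(p)\lesssim\varepsilon\beta$.

Since $\|r\|^2=r^\top f-r^\top y$ and $|y_i|\le1$, we get $\rho^2\le C\varepsilon+\mathbb E\|r\|_1/n$. With (14), this gives $\rho^2\lesssim\rho\sqrt\varepsilon+\varepsilon$. Thus $\mathbb E\mathcal L=\rho^2/2\lesssim\varepsilon$. ∎

## Appendix E. Proof of Proposition 4.3

By (2), the joint law of $(y,\theta_t)$ has relative entropy $O(\beta)$ with respect to the product of the uniform law and $\nu$.

For any fixed $\theta$,
$$
\mathbb E_y\,e^{-n\mathcal L}=\prod_ie^{-(f_i^2+1)/2}\cosh f_i\le e^{-n/2}.
$$
The Donsker–Varadhan inequality then gives $\mathbb E\mathcal L\ge\frac12-C\beta/n$.

For the second bound, permutation invariance and superadditivity show that $(y,v_1,w_1)$ has relative entropy $O(\beta/m)$. Under the product law, both $v_1$ and $y^\top\phi(Xw_1/\sqrt d)/\sqrt n$ are subgaussian with constant norm. Their second moments at time $t$ are therefore $O(1+\beta/m)$. By Cauchy–Schwarz,
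$$
\mathbb E[y^\top f]=\gamma m\,\mathbb E\big[v_1\,y^\top\phi(Xw_1/\sqrt d)\big]\lesssim\kappa\sqrt{\frac nm}\,(m+\beta).
$$
Since $\mathcal L\ge\frac12-y^\top f/n$, the claim follows. ∎
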